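# Lower Bounds for Merit-Based Envy-Free Matching with Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain, Jha and Solanki model the allocation of teaching assistants (TAs) to $n$ courses as the search for a merit-based envy-free matching that gives every course a prescribed average utility. Their algorithms for the parameter $n$ need constant capacities and TAs who are never indifferent. We study the cost of dropping these restrictions.

Let $c\ge2$ bound the capacities and $V$ the course valuations. We show that, under the Exponential Time Hypothesis (ETH), the optimal running time is
$$2^{\Theta(n\cdot\min\{c,\ \log(cV)\})}$$
up to polynomial factors. The lower bound holds for every regular growth rate of $c$ and $V$, even if each TA applies to at most two courses. The same statement holds for $(1-\epsilon)$-approximation, with $1/\epsilon$ in place of $V$.

Three further results use unit valuations and at most two courses per TA, and do not depend on ETH. First, the problem is NP-complete with capacities at most two, which answers a 2009 question of Irving, Manlove and O'Malley on Hospitals/Residents with ties. Second, finding an $\ell$-clique reduces to an instance with only $\ell+3$ courses. Third, there are instances, with capacities large compared with $n$, on which every extended linear formulation has $c^{\Omega(n)}$ inequalities. This last bound is unconditional and is tight up to the constant in the exponent.

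## 1 Introduction

A student who applies for a teaching assistantship is often equally happy with two courses, and a large course may need dozens of assistants. Jain, Jha and Solanki [9] proposed a model of fair TA allocation that can express both features. However, their exact and approximate algorithms for the parameter $n$ exclude both. In this paper, we ask how fast an algorithm can be once they are allowed.

**Mathematical Formulation.** An instance of MEFE-Matching [9] has a set $X$ of $n$ courses, a set $T$ of $m$ TAs, and a rational threshold $k\ge0$. Course $x$ has a capacity $c_x\ge1$ and a valuation $v_x\colon T\to\mathbb Z_{\ge0}$. TA $t$ has utilities $u_t\colon X\to\mathbb Z_{\ge0}$ and grades $g_t\colon X\to\mathbb Q_{\ge0}$. We have $v_x(t)>0$ exactly when $u_t(x)>0$, and in this case $t$ *applies* to $x$. We set $u_t(\emptyset)=0$.

A matching $\mu\colon T\to X\cup\{\emptyset\}$ is a *solution* if it has the following properties.

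- **Feasibility.** Each course $x$ receives exactly $c_x$ TAs, all of whom apply to it.
- **Satisfaction.** Each course $x$ has $\sum_{t\in\mu^{-1}(x)}v_x(t)\ge kc_x$.
- **Merit-based envy-freeness.** There are no TAs $t,t'$ and course $x=\mu(t')$ with $g_t(x)\ge g_{t'}(x)$ and $u_t(x)>u_t(\mu(t))$.

On every yes-instance, a *$(1-\epsilon)$-approximation algorithm* must return a solution for the threshold $(1-\epsilon)k$.

**Our Contribution.** Let $c\ge 2$ and $V\ge 1$ bound the capacities and the course valuations, and define
$$\lambda(c,V)=\min\{c,\ \log_2(cV)\}.$$
We show that $n$ courses can encode any 3-CNF formula with $\Omega(n\lambda)$ clauses, and that time $2^{O(n\lambda)}$ always suffices. The reductions themselves are unconditional, and ETH is used only in the last sentence of Theorem 4. Table 1 lists the results.

| Capacity | Course valuations | Degree of TAs | Result | Theorem |
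|---|---|---|---|---|
| $\le2$ | $\{0,1\}$ | $\le2$ | NP-complete | 1 |
| $\le c$ | $\le V$ | $\le2$ | time $2^{\Omega(n\lambda(c,V))}$ under ETH | 2–4 |
| $\le c$ | any | $\le2$ | approximation needs $2^{\Omega(n\lambda(c,1/\epsilon))}$ under ETH | 4 |
| any | $\{0,1\}$ | $\le2$ | W[1]-hard for $n$, from $(n-3)$-clique | 5 |
| large | $\{0,1\}$ | $\le2$ | LP size $c^{\Omega(n)}$, unconditionally | 6 |
| $\le c$ | $\le V$ | any | time $2^{O(n\lambda(c,V))}$ | 7 |
| $\le c$ | any | any | approximation in $2^{O(n\lambda(c,1/\epsilon))}$ | 8 |

*Table 1: Ties in TA utilities are allowed throughout, and polynomial factors are omitted. The ETH bounds hold for the regular growth rates defined in Section 3.*

**Hardness Results.** The problem is polynomial if each TA applies to one course, or if each course has at most one more applicant than seats [9, Theorems 6 and 4]. **Theorem 1** shows that it is NP-complete when both bounds are two, even with unit valuations and a single ranking of the TAs.

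**Theorems 2 and 3** compress a formula into fewer courses, using large capacities and large valuations respectively. They lead to our main lower bound, **Theorem 4**. **Theorems 5 and 6** give evidence of a different kind that $n$ belongs in the exponent of the capacity.

**Parameterized (Approximation) Algorithms.** **Theorems 7 and 8** match the lower bounds and make no assumption on ties. Theorem 7 also improves the $m^m$ bound of [9, Theorem 9] to $2^{O(m)}$.

Jain et al. ask for the complexity in $n$ when only the capacity, or only the number of valuation types, is constant. With constant capacity, time $2^{O(n)}$ suffices. With constantly many types, the problem is W[1]-hard and can be solved in time $c^{O(n)}$. Both running times are optimal under ETH.

**Related Work.** Suppose that valuations lie in $\{0,1\}$, that $k=1$, that grades are distinct, and that there are as many TAs as seats. Then solutions are the weakly stable matchings that match every resident in an instance of Hospitals/Residents with ties. Irving, Manlove and O'Malley [8] find a maximum weakly stable matching in polynomial time when capacities are one and the lists on one side have length at most two. They ask whether this extends to larger capacities. Theorem 1 shows that it does not unless P = NP. We know of no earlier answer.

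The closest hardness result is due to Boehmer and Heeger [2]. They show that finding a stable matching of all residents, in the presence of ties, is W[1]-hard in the number of hospitals. W[1]-hardness alone does not determine the exponent, and it says nothing about capacities that are small compared with $n$. Bringmann, Dürr and Węgrzycki [3] prove a tight ETH bound for bin packing with few bins. Theorem 3 is in the same spirit, but it needs only $O(\log V)$ seats per course and two courses per TA.

Two ingredients of our reductions are borrowed. Packing equations into digits is standard; see [15]. Encoding cliques by orthants follows Chan's reduction for Klee's measure problem [4].

Miyazaki and Tamaki [13] give a single-exponential algorithm for maximum weakly stable matching in one-to-one markets. We follow their plan of enumerating thresholds and then solving an assignment problem. Cloning seats and applying the known bounds on the number of stable matchings [11, 12, 14, 16] gives only $2^{O(nc)}$ thresholds. We obtain $c^{O(n)}$ by revealing coordinates in random order, as in [14].

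Our lower bounds rely on indifferent TAs. They therefore limit extensions of [9, Theorems 10 and 11] to ties, and do not apply to the strict setting of those theorems. In that setting one looks for a stable matching that passes a test at each hospital, a type of problem handled by the methods of Cheng, McDermid and Suzuki [5].

## 2 Preliminaries

Let $C=\sum_xc_x$ be the number of seats. The *degree* of a TA is the number of courses to which she applies, and a TA of degree one is *private*. We write $t\colon x\succ y$ if $t$ has utility 2 for $x$ and 1 for $y$. We write $t\colon x\sim y$ if both utilities are 1. In both cases her other utilities are 0.

An instance is *unit* if all course valuations lie in $\{0,1\}$ and $k=1$. In a unit instance, feasibility implies satisfaction. An instance is *basic* if

- every TA has degree at most two;
- each TA has the same grade in all courses, and no two TAs have the same grade; and
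- $m=C$, so every feasible matching assigns every TA.

By the sparsification lemma [7], ETH is equivalent to the existence of $\gamma>0$ such that 3-SAT with $M$ clauses cannot be solved in time $O(2^{\gamma M})$.

A *sparse system* consists of $N$ equations, each stating that a sum of two or three distinct 0/1 variables equals 1. Every variable occurs in one, two or three equations, so there are at most $3N$ variables. The following reduction is standard.

**Lemma 1.** *A 3-CNF formula with $M$ clauses can be converted in polynomial time into an equisatisfiable sparse system with $9M$ equations.*

*Proof.* Repeat literals so that each clause has exactly three. For each occurrence $o$ of a Boolean variable, let $o'$ be its next occurrence in cyclic order. Introduce variables $y_o,\bar y_o$ and the equations $y_o+\bar y_o=1$ and $\bar y_o+y_{o'}=1$. They force $y_o=y_{o'}$.

For a clause $\alpha\vee\beta\vee\gamma$, add four new variables and the equations
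$$\neg\alpha+s_1+s_2=1,\qquad \beta+s_2+s_3=1,\qquad \neg\gamma+s_3+s_4=1.$$
Each literal here is represented by $y_o$ or $\bar y_o$ for its own occurrence $o$. These equations can be solved for $s_1,\dots,s_4$ exactly when the clause is true. ∎

**Packing.** Fix an integer $h\ge1$, and put $L=3^h$ and $p=\lceil N/h\rceil$. Split a sparse system into $p$ nonempty groups of at most $h$ equations. In group $j$, multiply the equations by $1,3,9,\dots$ and add them, obtaining
$$\sum_y a_{jy}\,y=b_j. \tag{1}$$
Let $Y_j=\{y:a_{jy}>0\}$ and $A_j=\sum_ya_{jy}$.

**Lemma 2.**

1. *The equations (1) have the same 0/1 solutions as the sparse system.*
2. *Every 0/1 assignment $\sigma$ satisfies $\left|\sum_ya_{jy}\sigma(y)-b_j\right|<L$.*
3. *We have $|Y_j|\le3h$, $\;1\le b_j<L$, $\;1\le A_j-b_j<L$, and $\sum_ja_{jy}\le L$.*

*Proof.* The difference in item 2 equals $\sum_{i<h}3^id_i$, where $d_i\in\{-1,0,1,2\}$ is the error in the corresponding equation. Its absolute value is at most $3^h-1$. It vanishes only if every $d_i$ does, since the first nonzero $d_i$ is not divisible by 3. Item 3 holds because each equation has two or three variables and each variable occurs at most three times. ∎

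## 3 Hardness Results

We begin with small capacities. Proofs of statements marked ♣ are in the appendix.

**Theorem 1 (♣).** *A sparse system with $N$ equations can be converted in polynomial time into an equivalent basic unit instance with at most $14N$ courses. Each course has capacity at most two and at most two more applicants than seats. Hence MEFE-Matching is NP-complete on such instances.*

A matching that assigns every TA of a basic instance fills every course. It is therefore weakly stable exactly when it is merit-based envy-free, which gives the following.

**Corollary 1.** *Finding a maximum weakly stable matching in Hospitals/Residents with ties is NP-hard, even if residents list at most two hospitals, capacities are at most two, and the hospitals follow one strict master list.*

Next, we trade courses for capacity. When indifferent TAs enter a course, merit determines the order in which other TAs leave for their second choices. We use this order to store a table, so that three courses can choose among exponentially many partial assignments.

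**Theorem 2.** *Given a sparse system with $N$ equations and an integer $h\ge1$, one can construct in time $2^{O(h)}N^{O(1)}$ an equivalent basic unit instance with at most $5\lceil N/h\rceil$ courses and capacities at most $2^{7h}$.*

*Proof.* Pack the system as in Section 2. For each $j\in[p]$, create two *equation courses* $x_j$ and $\bar x_j$. Split the variables into at most $p$ nonempty blocks of size at most $3h$.

Fix a block $B$ and list its assignments as $\sigma_0,\dots,\sigma_r$, where $r=2^{|B|}-1$. Let $S_i$ be the multiset of equation courses that contains, for each $j$,
$$\sum_{y\in B}a_{jy}\sigma_i(y)\ \text{ copies of }x_j\qquad\text{and}\qquad\sum_{y\in B}a_{jy}(1-\sigma_i(y))\ \text{ copies of }\bar x_j.$$
All the $S_i$ have the same size $s=\sum_j\sum_{y\in B}a_{jy}\le3hL$. Put $H=r(s+1)$, and let $F_B=S_1+\dots+S_{r-1}$ be the multiset sum.

For this block, create courses $P,Q$ of capacity $H$ and a *guard* course $G$ of capacity $r$. Listing each $S_i$ in any order, form two sequences of $H$ courses:
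$$\alpha=(G\,S_1)(G\,S_2)\cdots(G\,S_r),\qquad \beta=(S_0\,G)(S_1\,G)\cdots(S_{r-1}\,G).$$
The block has $3H$ TAs:

- $H$ *fillers* with preference $P\sim Q$;
- TAs $t_i\colon P\succ\alpha_i$ for $i\in[H]$, with grades increasing in $i$;
- TAs $t'_i\colon Q\succ\beta_i$ for $i\in[H]$, with grades decreasing in $i$.

Grades are distinct and independent of the course, and the fillers rank above all other TAs.

Let $F=\sum_BF_B$, and write $F(x)$ for the multiplicity of $x$ in $F$. Give $x_j$ capacity $F(x_j)+b_j$, and give $\bar x_j$ capacity $F(\bar x_j)+A_j-b_j$.

The sum $\sum_jA_j$ equals the sum of $s$ over all blocks. Thus each block accounts for $2H+r+(r-1)s+s=3H$ seats, and the instance is basic. It has at most $5p$ courses. We have $H\le8^h(3h3^h+1)\le2^{7h}$, and the capacities of $x_j$ and $\bar x_j$ are at most $8^hA_j\le2^{7h}$.

A block is *in position* $z\in\{0,\dots,H\}$ if

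- $z$ fillers go to $P$ and $H-z$ go to $Q$;
- $t_1,\dots,t_z$ and $t'_{z+1},\dots,t'_H$ get their second choices; and
- its remaining TAs get their first choices.

**Claim 1.** *In position $z$, the guard receives exactly $r$ TAs if and only if $z=i(s+1)$ for some $i\in\{0,\dots,r\}$. In that case, the block sends the multiset $F_B+S_i$ to the equation courses.*

*Proof.* The second choices used are $\alpha_1,\dots,\alpha_z,\beta_{z+1},\dots,\beta_H$. If $i(s+1)<z<(i+1)(s+1)$, then $G$ occurs $(i+1)+(r-i)=r+1$ times among them. If $z=i(s+1)$, then $G$ occurs $i+(r-i)=r$ times, and the other entries form
$$(S_1+\dots+S_i)+(S_i+\dots+S_{r-1})=F_B+S_i.$$
The first bracket is empty for $i=0$, and the second is empty for $i=r$. ∎

**Lemma 3.** *The system is satisfiable if and only if the instance has a solution.*

*Proof.* For the forward direction, let $\sigma$ satisfy the system. Put each block in position $i(s+1)$, where $\sigma_i$ is the restriction of $\sigma$ to the block. Then $P$ and $Q$ are filled exactly, and so are all other courses by Claim 1 and (1). Only a TA at her second choice can be envious. Every TA in her first choice has a higher grade, so she is not.

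For the reverse direction, consider a solution and a block with $z$ fillers in $P$. All TAs are assigned, so exactly $z$ of the $t_i$ get their second choices. These must be $t_1,\dots,t_z$, since otherwise one of them envies a lower-graded TA in $P$. Likewise, the TAs displaced from $Q$ are $t'_{z+1},\dots,t'_H$. Hence the block is in position $z$.

By Claim 1, each block selects one of its assignments. Let $\sigma$ be their union. Course $x_j$ receives $F(x_j)+\sum_ya_{jy}\sigma(y)$ TAs, so $\sigma$ satisfies (1). By Lemma 2, it satisfies the system. ∎

This proves Theorem 2. ∎

Large valuations allow the same compression with exponentially smaller capacities.

**Theorem 3 (♣).** *Given a sparse system with $N$ equations and an integer $h\ge1$, one can construct in time $(N+h)^{O(1)}$ an equivalent basic instance with $2\lceil N/h\rceil$ courses, capacities $3h+1$, and valuations and integer threshold at most $2^{13h}$. For $\epsilon\le2^{-13h}$, every solution for the threshold $(1-\epsilon)k$ is a solution for $k$.*

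We now combine the three reductions. Call a pair of integer functions $c(n)\ge2$ and $V(n)\ge1$ *regular* if both are computable in time $n^{O(1)}$, and $\lambda(n)=\lambda(c(n),V(n))$ satisfies $\lambda(n+1)\le2\lambda(n)$ for all large $n$. This covers any combination of constant, logarithmic, polynomial and exponential growth.

**Theorem 4.** *There is an absolute constant $K$ with the following property. Let $c(n),V(n)$ be regular, and let $\delta>0$. Suppose that one of the following tasks can be performed in time $2^{\delta n\lambda(n)}|\mathcal I|^{O(1)}$ on basic instances $\mathcal I$ with $n$ courses and capacities at most $c(n)$:*

1. *deciding MEFE-Matching when the course valuations are at most $V(n)$;*
2. *$(1-\epsilon)$-approximation with $\epsilon=1/V(n)$.*

*Then 3-SAT with $M$ clauses can be solved in time $2^{K\delta M+o(M)}$. Consequently, under ETH, there is an absolute $\delta>0$ for which neither task can be performed in this time, for any regular pair.*

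*Proof.* Apply Lemma 1 to obtain a system with $N=9M$ equations, where we may assume that $N$ is large. Let $n$ be the least integer with $n\lambda(n)\ge400N$. Then $n\le400N$, and $n\to\infty$ as $N\to\infty$. Write $\lambda=\lambda(n)$. By minimality and regularity,
$$n\lambda\le4(n-1)\lambda(n-1)<1600N.$$

**Case 1: $\lambda<26$.** Then $n\ge14N$, and we apply Theorem 1.

**Case 2: $\lambda\ge26$.** Put $h=\lfloor\lambda/26\rfloor\ge\lambda/52$. Then $h=o(N)$ and
$$5\lceil N/h\rceil\le260N/\lambda+5\le0.65n+5\le n.$$
Since $c(n)V(n)\ge2^{26h}$, one of the two factors is at least $2^{13h}$. If it is $c(n)$, apply Theorem 2. Otherwise $V(n)\ge2^{13h}$ and $c(n)\ge\lambda\ge3h+1$, and we apply Theorem 3.

In both cases, pad the instance to exactly $n$ courses. Each new course has one seat and one private TA of value $k$. The result is a basic instance within the bounds $c(n)$ and $V(n)$, and it is built in time $2^{o(N)}$. An algorithm for the first task decides it in time $2^{1600\delta N+o(N)}$.

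For the second task, every approximate solution of this instance is exact. This is immediate for unit instances and is part of Theorem 3 otherwise. So it suffices to run the algorithm for its time bound and check the output. We may take $K=14400$. ∎

For example, take $V=1$. Under ETH, unit instances require time $c^{\Omega(n)}$, with the same implied constant whether $c$ is $100$, about $\log n$, or $2^n$.

Our next reduction starts from Multicolored Clique. The input is a graph with $\ell$ vertex classes, and the task is to find a clique with one vertex in each class. This problem is W[1]-hard for the parameter $\ell$ [6]. By allowing grades to depend on the course, we check all pairs of classes through a single quantity, the number of unassigned TAs.

**Theorem 5 (♣).** *Multicolored Clique with $\ell\ge2$ classes of size $q+1\ge2$ reduces in polynomial time to a unit instance with $\ell+3$ courses, $O(\ell^2q^2)$ TAs of degree at most two, and distinct grades within each course. Hence MEFE-Matching is W[1]-hard for $n$ on such instances. Moreover, an $f(n)m^{\alpha n}$-time algorithm for them gives an $f'(\ell)q^{2\alpha(\ell+3)}$-time algorithm for Multicolored Clique.*

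The same construction gives a bound that needs no complexity assumption. The *solution polytope* of an instance is the convex hull of the incidence vectors of its solutions in $\mathbb R^{T\times X}$. Its *extension complexity* is the least number of inequalities in a linear program whose feasible region maps affinely onto it.

**Theorem 6 (♣).** *For all $n\ge5$ and $h\ge1$, there is a unit instance with $n$ courses and $m=O(n^24^h)$ TAs of degree at most two whose solution polytope has extension complexity at least $1.5^{(n-3)h}$. For $2^h\ge n$, this is $m^{\Omega(n)}$, and hence $c^{\Omega(n)}$ for the largest capacity $c$.*

## 4 Parameterized (Approximation) Algorithms

We now show that the exponents in Theorems 4 and 6 can be attained. We assume $C\le m$, since otherwise no matching is feasible.

For each course, order its applicants by non-increasing grade. For each TA, order the courses to which she applies by non-increasing utility. Break ties arbitrarily in both.

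Under a *cutoff vector* $z=(z_x)_{x\in X}$, course $x$ *invites* its first $z_x$ applicants. Each invited TA *picks* the first course in her order that invites her. Let $\mathcal Z$ be the set of cutoff vectors such that

- at most $C$ TAs are invited; and
- whenever $z_x>0$, the $z_x$-th applicant of $x$ picks $x$.

**Lemma 4 (♣).** *We have $|\mathcal Z|\le e^n\binom{C+n}{n}\le(e^2(c+1))^n$, and $\mathcal Z$ can be listed in time $|\mathcal Z|\cdot|\mathcal I|^{O(1)}$.*

Given $z$, let $\theta_t$ be the utility of the course that $t$ picks, or 0 if she is not invited. Call a pair $(t,x)$ *allowed* if $u_t(x)\ge\theta_t>0$ and $g_t(x)>g_{t'}(x)$ for every $t'$ with $u_{t'}(x)>\theta_{t'}$. A *$z$-assignment* is a feasible matching that assigns exactly the invited TAs and uses only allowed pairs.

**Lemma 5 (♣).** *A matching is feasible and merit-based envy-free if and only if it is a $z$-assignment for some $z\in\mathcal Z$.*

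**Theorem 7.** *If each course has at most $r$ distinct positive valuations, then MEFE-Matching can be solved in time*
$$e^n\binom{C+n}{n}\cdot\min\left\{3^C,\ \big((c+1)(cV+1)\big)^n,\ (c+1)^{rn}\right\}\cdot|\mathcal I|^{O(1)}.$$
*Up to polynomial factors, this is at most each of $2^{O(n\lambda(c,V))}$, $c^{O(rn)}$ and $2^{O(m)}$.*

*Proof.* By Lemmas 4 and 5, it suffices to decide, for each $z\in\mathcal Z$, whether some $z$-assignment satisfies all courses. The three terms of the minimum correspond to three methods.

1. Process the courses in order, recording which subset of the at most $C$ invited TAs has been used. Each course gives at most $3^C$ transitions.
2. Process the invited TAs in order, recording the number of TAs and the total value assigned to each course.
3. Guess how many TAs of each value each course receives. Keep the guesses that meet the capacities and the threshold, and test each by bipartite matching.

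The simplified bounds follow from $C\le cn$, from $\lambda(c,V)\ge\log_2c\ge1$, and from $n\le C\le m$. ∎

Standard rounding turns this into an approximation algorithm.

**Theorem 8 (♣).** *For every rational $0<\epsilon\le1$, there is a $(1-\epsilon)$-approximation algorithm with running time $2^{O(n\lambda(c,1/\epsilon))}|\mathcal I|^{O(1)}$.*

Finally, Theorem 6 is tight as well.

**Corollary 2.** *The solution polytope of a unit instance has extension complexity at most $(e^2(c+1))^n(nm+1)$.*

*Proof.* For each $z$, the convex hull of the $z$-assignments is a transportation polytope described by equations and at most $nm$ inequalities. By Balas's theorem [1], the convex hull of $s$ polytopes with at most $f$ inequalities each has extension complexity at most $s(f+1)$. Now apply Lemmas 4 and 5. ∎

## 5 Conclusion

Under ETH, the exponent of MEFE-Matching with ties is $\Theta(n\min\{c,\log(cV)\})$ for regular growth rates, and limiting every TA to two applications does not change it. Two questions remain open. What is the best constant $\alpha$ for which unit instances can be solved in time $f(n)m^{\alpha n+O(1)}$? Does the unconditional bound $c^{\Omega(n)}$ of Theorem 6 also hold when $c$ grows slowly with $n$?

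# Appendix

## A Missing Proofs of Section 3

### Proof of Theorem 1

For each equation $e$ with $|e|$ variables, create a course $x_e$ of capacity 1 and a course $\bar x_e$ of capacity $|e|-1$.

Let $o$ be an occurrence of a variable in $e$, and let $o'$ be the next occurrence of the same variable in cyclic order. Create courses $P_o,Q_o$ of capacity 2, courses $G_o,G'_o$ of capacity 1, and seven TAs:
$$p_o\colon P_o\succ G_o,\qquad q_o\colon Q_o\succ G_o,$$
$$p'_o\colon P_o\succ G'_o,\qquad q'_o\colon Q_o\succ G'_o,$$
$$t_o\colon P_o\sim x_e,\qquad \bar t_o\colon Q_o\sim\bar x_e,\qquad l_o\colon Q_o\sim P_{o'}.$$
Grades are distinct and independent of the course. TAs of the first row have the lowest grades, and TAs of the third row have the highest.

There are seven seats per occurrence, so the instance is basic. It has at most $2N+4\cdot3N=14N$ courses. Each $P_o$ and $Q_o$ has four applicants, each $G_o$ and $G'_o$ has two, and $x_e$ and $\bar x_e$ have $|e|$ each. This gives the stated bounds.

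*Forward direction.* Take a satisfying assignment, and treat each occurrence $o$ as follows.

- If its variable is 1, put $p_o,p'_o$ in $P_o$ and $l_o,\bar t_o$ in $Q_o$. Send $q_o,q'_o$ to their second choices and $t_o$ to $x_e$.
- If its variable is 0, put $q_o,q'_o$ in $Q_o$, put $t_o$ in $P_o$, and put $l_o$ in $P_{o'}$. Send $p_o,p'_o$ to their second choices and $\bar t_o$ to $\bar x_e$.

Every course is filled exactly. Whenever a TA gets her second choice, her first choice holds only TAs of the third row. Hence there is no envy.

*Reverse direction.* In a solution, $G_o$ holds exactly one of $p_o,q_o$, and $G'_o$ holds exactly one of $p'_o,q'_o$. If $p'_o$ is in $G'_o$, then $p_o$ is in $G_o$, since otherwise $p'_o$ envies $p_o$. The same holds for $q'_o$ and $q_o$. Thus there are two cases.

- $P_o$ holds $p_o,p'_o$, and $Q_o$ must take its other two applicants, $l_o$ and $\bar t_o$. Call $o$ *true*.
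- $Q_o$ holds $q_o,q'_o$, and $P_o$ must take its other two applicants. Call $o$ *false*.

If $o$ is true, then $l_o$ is unavailable to $P_{o'}$, so $o'$ is true. Hence all occurrences of a variable agree. Moreover, $t_o$ goes to $x_e$ exactly when $o$ is true. Since $x_e$ has one seat, every equation is satisfied.

NP-hardness now follows from Lemma 1, and membership in NP is immediate. ∎

### Proof of Theorem 3

Pack the system as in Section 2. Each variable shares a set $Y_j$ with fewer than $9h$ other variables. Greedy coloring therefore gives colors $\chi(y)\in\{0,\dots,9h-1\}$ that are distinct within each $Y_j$. Put
$$w_y=L\,2^{\chi(y)},\qquad W_j=\sum_{y\in Y_j}w_y,\qquad k=L\,2^{9h},\qquad c=3h+1.$$
Then $W_j\le k-L$ and $kc<2^{13h}$.

For each $j\in[p]$, create courses $x_j,\bar x_j$ of capacity $c$, and define their *targets*
$$\tau(x_j)=W_j+b_j,\qquad \tau(\bar x_j)=W_j+A_j-b_j.$$
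Both targets are less than $k$ by Lemma 2.

For a variable $y$, let $j_1,\dots,j_d$ be the indices $j$ with $y\in Y_j$, and put $j_{d+1}=j_1$. For each $i\in[d]$, create two TAs belonging to $y$:

- a *carrier* with preference $x_{j_i}\sim\bar x_{j_i}$ and value $w_y+a_{j_iy}$;
- a *link* with preference $\bar x_{j_i}\sim x_{j_{i+1}}$ and value $w_y$.

Both courses of a TA give her the same value. Finally, give each $x\in\{x_j,\bar x_j\}$ exactly $c-|Y_j|\ge1$ private TAs, with positive integer values that sum to $kc-\tau(x)$. This is possible because $kc-\tau(x)\ge c-1$. Choose any distinct grades that are independent of the course.

The instance is basic, and all values are at most $kc$. A feasible matching gives every TA her highest utility, so it is envy-free. The non-private TAs have total value $\sum_j(2W_j+A_j)=\sum_x\tau(x)$. Hence a feasible matching is a solution if and only if every course $x$ receives non-private value exactly $\tau(x)$.

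*Forward direction.* Let $\sigma$ satisfy the system. If $\sigma(y)=1$, send the $i$-th carrier of $y$ to $x_{j_i}$ and the $i$-th link to $\bar x_{j_i}$. If $\sigma(y)=0$, send them to $\bar x_{j_i}$ and $x_{j_{i+1}}$ respectively. Each of $x_j,\bar x_j$ receives one TA of every $y\in Y_j$, and the targets are met by (1).

*Reverse direction.* Take a solution. For $y\in Y_j$, let $\sigma_j(y)=1$ if the carrier of $y$ between $x_j$ and $\bar x_j$ goes to $x_j$, and let $\sigma_j(y)=0$ otherwise. Put $\rho_j=\sum_{y\in Y_j}a_{jy}\sigma_j(y)-b_j$, so that $|\rho_j|<L$.

Fix $x\in\{x_j,\bar x_j\}$. For each $y\in Y_j$, it receives $1+\eta_y$ TAs of $y$, where $\eta_y\in\{-1,0,1\}$. Meeting the target means
$$L\sum_{y\in Y_j}\eta_y2^{\chi(y)}\pm\rho_j=0,$$
with the plus sign for $x_j$ and the minus sign for $\bar x_j$. Reducing modulo $L$ gives $\rho_j=0$. Since the colors are distinct, every $\eta_y$ is then 0.

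Suppose that $\sigma_{j_i}(y)=1$. Then $\bar x_{j_i}$ takes the $i$-th link of $y$, so $x_{j_{i+1}}$ takes its carrier, and $\sigma_{j_{i+1}}(y)=1$. Thus the $\sigma_j$ agree with a single assignment, which satisfies (1).

For the last assertion, total values are integers, and $(1-\epsilon)kc>kc-1$ when $\epsilon\le2^{-13h}$. ∎

### Proof of Theorem 5

Identify each vertex class with $\{0,\dots,q\}$. For $1\le i<j\le\ell$, let $f_{ij}(a,b)=0$ if vertex $a$ of class $i$ is adjacent to vertex $b$ of class $j$, and let $f_{ij}(a,b)=1$ otherwise.

Put $q_0=\ell q$ and $q_1=\dots=q_\ell=q$. Call an integer vector $z=(z_0,\dots,z_\ell)$ with $0\le z_i\le q_i$ *balanced* if $\sum_{i=0}^{\ell}z_i=\ell q$. Every choice of $z_1,\dots,z_\ell$ extends to a unique balanced vector. It describes a clique exactly when $f(z):=\sum_{i<j}f_{ij}(z_i,z_j)=0$.

**Test TAs.** Create courses $x_0,\dots,x_\ell$. A *test TA* applies to one or two of them, with equal utility, and has a *level* in $[q_i]$ at each course $x_i$ to which she applies. She is *cut* by $z$ if her level is at most $z_i$ at each such course.

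For $1\le i<j\le\ell$ and $a,b\in[q]$, create
$$2+f_{ij}(a,b)-f_{ij}(a-1,b)-f_{ij}(a,b-1)+f_{ij}(a-1,b-1)\in\{0,\dots,4\}$$
test TAs with level $a$ at $x_i$ and level $b$ at $x_j$. By telescoping, the number of these TAs cut by $z$ is
$$\sum_{1\le i<j\le\ell}\big(2z_iz_j+f_{ij}(z_i,z_j)-f_{ij}(z_i,0)-f_{ij}(0,z_j)+f_{ij}(0,0)\big).$$
For balanced $z$, we have $\sum_{1\le i<j}2z_iz_j=(\ell q-z_0)^2-\sum_{i\ge1}z_i^2$. The count is then $f(z)+\sum_{i=0}^\ell\varphi_i(z_i)$, where
$$\varphi_0(a)=(\ell q-a)^2+\sum_{i<j}f_{ij}(0,0),$$
$$\varphi_i(a)=-a^2-\sum_{j>i}f_{ij}(a,0)-\sum_{1\le j<i}f_{ji}(0,a)\qquad(i\ge1).$$

Each of these functions satisfies $|\varphi_i(a)-\varphi_i(a-1)|<2\ell q$ for $a\in[q_i]$. For $0\le i\le\ell$ and $a\in[q_i]$, add
$$2\ell q-\varphi_i(a)+\varphi_i(a-1)\ge1$$
private test TAs of level $a$ at $x_i$. Telescoping again, a balanced vector $z$ cuts exactly
$$f(z)+U\ \text{ test TAs},\qquad\text{where }\ U=2\ell^2q^2+\sum_{i=0}^\ell\varphi_i(0). \tag{2}$$
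There are $O(\ell^2q^2)$ test TAs, and by (2) there are at least $U$.

**Markers and fillers.** Add a course $D$ of capacity $\ell q$. For $0\le i\le\ell$ and $a\in[q_i]$, add a *marker* with preference $x_i\succ D$ and level $a$ at $x_i$. There are $2\ell q$ markers.

Let $E$ be the number of TAs created so far, and let $E_i$ of them apply to $x_i$. Give $x_i$ capacity $E_i$. Add a course $R$ of capacity $E-U-\ell q>0$ and, for each $i$, add $E_i$ *fillers* with preference $x_i\sim R$. Now $m-C=U$.

Grades within each course are distinct. In $x_i$, they increase with the level, the marker has the highest grade within each level, and the fillers are above all levels. In $D$ and $R$, the order is arbitrary.

*Forward direction.* Let $z$ be balanced with $f(z)=0$. Send each marker of level at most $z_i$ at $x_i$ to $D$, which fills $D$ exactly. Give the other markers their first choices. Leave the $U$ cut test TAs unassigned. Send every other test TA to a course $x_i$ at which her level exceeds $z_i$. Complete each $x_i$ with fillers, and send the remaining $E-U-\ell q$ fillers to $R$.

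Only the markers in $D$ and the unassigned TAs prefer another course. At any course $x_i$ that they prefer, their level is at most $z_i$, so every TA assigned there has a higher grade. Hence we have a solution.

*Reverse direction.* A solution leaves exactly $U$ TAs unassigned. Let $z_i$ be the largest level of a marker of $x_i$ who is not assigned to $x_i$, or 0 if there is none. No TA of level at most $z_i$ is assigned to $x_i$, since this marker would envy her.

Since $D$ is full, $\sum_iz_i\ge\ell q$. Decrease $z_0$ until $z$ is balanced, which is possible because $z_1+\dots+z_\ell\le\ell q$. Every test TA cut by $z$ is unassigned. By (2), $f(z)+U\le U$, so $z$ describes a clique. ∎

### Proof of Theorem 6

Apply the preceding construction to the complete $\ell$-partite graph, with $\ell=n-3$ and $q=2^h-1$. By the reverse direction above, in each solution the unassigned TAs are exactly the $U$ test TAs cut by some balanced vector $z$. By the forward direction, every $(z_1,\dots,z_\ell)\in\{0,\dots,q\}^\ell$ arises in this way.

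Whether a TA is unassigned is an affine function of the incidence vector. In this instance, there is a test TA for every level and for every pair of levels at two of $x_1,\dots,x_\ell$. Hence all the indicators
$$[z_i\ge a]\qquad\text{and}\qquad[z_i\ge a]\,[z_j\ge b]\qquad(i\ne j\in[\ell],\ a,b\in[q])$$
are affine functions of the incidence vector. Together with the constant 1, they span all functions that depend on at most two of $z_1,\dots,z_\ell$.

Let $w\in\{0,1\}^{\ell h}$ list the binary digits of $z_1,\dots,z_\ell$. Each entry of $ww^{\mathsf T}$ depends on at most two of these coordinates. The solution polytope therefore maps affinely onto the correlation polytope $\operatorname{conv}\{ww^{\mathsf T}:w\in\{0,1\}^{d}\}$, where $d=\ell h$.

Kaibel and Weltge [10] proved that this polytope has extension complexity at least $1.5^d$. An affine map cannot increase extension complexity, so the bound follows. If $2^h\ge n$, then $c\le m=2^{O(h)}$, which gives the last assertion. ∎

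## B Missing Proofs of Section 4

### Proof of Lemma 4

For $S\subseteq X$, let $z|_S$ be obtained from $z$ by setting the coordinates outside $S$ to 0. A TA who picks $x\in S$ under $z$ also picks $x$ under $z|_S$. Hence $z\in\mathcal Z$ implies $z|_S\in\mathcal Z$. We can therefore list $\mathcal Z$ by fixing one coordinate at a time and keeping only vectors in $\mathcal Z$. This gives the running time.

For an ordering $\pi=(x_1,\dots,x_n)$ of $X$, put $S_i=\{x_1,\dots,x_i\}$. Let $a_i(z,\pi)$ be the number of TAs who pick $x_i$ under $z|_{S_i}$.

For fixed $\pi$, these numbers determine $z\in\mathcal Z$. Indeed, $z|_{S_{i-1}}$ determines which applicants of $x_i$ would pick $x_i$ if it also invited them. If $z_{x_i}>0$, then the $z_{x_i}$-th applicant is one of them. So $z_{x_i}$ is the position of the $a_i$-th such applicant, and it is 0 if $a_i=0$.

Put $\xi_i=i/(C+i)$. Since $\sum_{a\ge0}\xi_i(1-\xi_i)^a=1$, we have, for every $\pi$,
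$$\sum_{z\in\mathcal Z}\ \prod_{i=1}^n\xi_i(1-\xi_i)^{a_i(z,\pi)}\le1. \tag{3}$$

Now fix $z$ and choose $\pi$ uniformly at random. Conditional on the set $S_i$, the course $x_i$ is uniform in $S_i$, and at most $C$ TAs pick a course under $z|_{S_i}$. Therefore $\mathbb E[a_i]\le C/i$. By Jensen's inequality,
$$\mathbb E\prod_{i=1}^n(1-\xi_i)^{a_i}\ \ge\ \prod_{i=1}^n(1+i/C)^{-C/i}\ \ge\ e^{-n}.$$

Taking expectations in (3) and using $\prod_i\xi_i=\binom{C+n}{n}^{-1}$ gives $|\mathcal Z|\le e^n\binom{C+n}{n}$. Finally, $\binom{C+n}{n}\le(e(C+n)/n)^n\le(e(c+1))^n$. ∎

### Proof of Lemma 5

*Forward direction.* Let $\mu$ be feasible and envy-free. Let each course $x$ invite all applicants whose grade is at least the lowest grade in $\mu^{-1}(x)$.

Every assigned TA is invited by her own course. By envy-freeness, no TA is invited by a course that she strictly prefers to her assignment. Thus the invited TAs are exactly the $C$ assigned TAs, and $\theta_t=u_t(\mu(t))$ for all $t$. Envy-freeness now says that every pair used by $\mu$ is allowed.

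While the last invitee of some course does not pick that course, withdraw her invitation from it. This changes no pick, so it preserves the set of invited TAs and the allowed pairs. The process ends at some $z\in\mathcal Z$, and $\mu$ is a $z$-assignment.

*Reverse direction.* Let $\mu$ be a $z$-assignment. Then $u_{t'}(\mu(t'))\ge\theta_{t'}$ for every TA $t'$. If $t'$ strictly prefers $x=\mu(t)$ to her own assignment, then $u_{t'}(x)>\theta_{t'}$. Since $(t,x)$ is allowed, $g_t(x)>g_{t'}(x)$. Hence $t'$ does not envy $t$. ∎

### Proof of Theorem 8

If $k=0$, replace all positive valuations by 1 and apply Theorem 7. Otherwise, apply Theorem 7 with
$$v'_x(t)=\min\left\{\left\lceil\frac{v_x(t)}{\epsilon k}\right\rceil,\ \left\lceil\frac c\epsilon\right\rceil\right\},\qquad k'=\frac1\epsilon.$$
Positive values stay positive and zeros stay zero, so feasibility and envy are unchanged. Since $\log_2(c\lceil c/\epsilon\rceil)\le3\log_2(c/\epsilon)$, the running time is as claimed.

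Suppose that a set $B$ of $c_x$ TAs has $v_x(B)\ge kc_x$. If some member has $v'_x(t)=\lceil c/\epsilon\rceil$, then $v'_x(B)\ge c_x/\epsilon$. Otherwise $v'_x(B)\ge v_x(B)/(\epsilon k)\ge c_x/\epsilon$. Thus a yes-instance remains a yes-instance.

Conversely, suppose that $v'_x(B)\ge c_x/\epsilon$. Then $v_x(B)/(\epsilon k)+c_x\ge c_x/\epsilon$, which gives $v_x(B)\ge(1-\epsilon)kc_x$. ∎
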